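# Sharp Lower Bounds on the Effective Dimension of Free Random Projection

Claude

*Autonomous unpublished manuscript*

## Abstract

Free random projection (FRP) samples uniformly from the positive words of length $\ell$ in $n$ random orthogonal matrices. Longer words are known to lower the effective dimension of its averaged kernel. We determine how much further this quantity can be lowered, in the limit of large matrix dimension. For fixed $n$ and $\ell$, the uniform distribution is exactly optimal among all weights, for every ridge parameter and every compactly supported data spectrum. Among families of $2^L$ positive words of equal length, with arbitrary length, alphabet and weights, none improves the ratio of ambient to effective dimension of binary FRP by more than an additive $1$. Hence, for fixed ridge parameter and data spectrum, the smallest normalized effective dimension reachable with $N$ such words is asymptotic to $2\log\log N/\log_2N$. Words of unequal length can reach $O(N^{-1/2})$. The proofs rest on two $S$-transform inequalities for homogeneous polynomials in free Haar unitaries. The method also gives, for these polynomials, the sharp determinant bound and the exact constant in the strong Haagerup inequality on $n$ generators.

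## 1 Introduction

Hayase, Collins and Inoue (2025) proposed free random projection as an input map for in-context reinforcement learning. Their main theorem computes the limiting effective dimension of the averaged kernel. It also shows that, at a fixed number $N=n^\ell$ of words, this quantity decreases with $\ell$. Their best design is therefore binary FRP, with $n=2$ and $\ell=\log_2N$.

That comparison covers only uniform distributions on complete prefix trees. One could also reweight the words, prune the tree, or select $N$ very long words whose prefixes and suffixes overlap in a chosen pattern. Such designs generally do not factor into free pieces, so the product formula for the $S$-transform does not apply to them.

We bound all of these designs at once. Our contributions are as follows, with the matrix dimension always tending to infinity first.

1. For fixed $n$ and $\ell$, FRP minimizes the effective dimension among all complex weights on positive words of length $\ell$. We identify all minimizers (Theorem 4.1).
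2. For positive words of any common length, a fourth moment controls the $S$-transform, and the entropy of the weights controls that moment. As a result, binary FRP is optimal for a given number of words, up to an additive $1$ in the reciprocal of the normalized effective dimension (Theorem 4.3).
3. FRP is also extremal for the determinant, for the $L^q$ norms with $0<q\le4$, and for the operator norm, at fixed $n$ and $\ell$ (Corollary 4.2 and Theorem 4.4).
4. The equal-length hypothesis is necessary (Section 5).

Thus **among positive words of equal length, the reduction achieved by FRP cannot be improved even by a constant factor as the number of words grows**.

### 1.1 Related Work

**Haagerup Inequalities.** Haagerup (1979) bounded the operator norm of an element supported on words of length $\ell$ by $\ell+1$ times its $L^2$ norm. For positive words, Kemp and Speicher (2005, Corollary 1.4) improved the factor to $2^{10}\sqrt{e\ell}$. Their proof starts from circular variables, where it compares moments with Fuss–Catalan numbers. Later work treats operator coefficients (de la Salle, 2009), families invariant under free complexification (Brannan, 2011) and $q$-circular systems (Kemp and Miyagawa, 2024).

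For isotropic data and fixed ridge parameter, these norm bounds give a normalized effective dimension of at least a constant times $1/\ell$. To our knowledge this was the best available lower bound. It misses a logarithmic factor, and it deteriorates when the words are long but few. Our bounds remove both losses. The case $\ell=1$ of our norm bound goes back to Akemann and Ostrand (1976).

**Exact Spectral Formulas.** The spectrum of the uniform design comes from the theory of $R$-diagonal elements (Haagerup and Larsen, 2000). The determinant of a sum of free generators is also computed by Ben Aribi (2022). These works evaluate particular elements. We show that those elements are extremal.

**Resolvents on Trees.** Finite systems of equations for resolvents on trees are classical (Aomoto, 1991; Lalley, 1993; Lehner, 1999). They are the fixed-point equations of Gaussian belief propagation; see Watanabe (2026) for a recent account. We borrow two ideas from this area. One is the Bethe formula for a log-determinant (see Banks et al., 2024). The other is that fixed points are critical points of the Bethe functional (Yedidia et al., 2005). We prove the versions needed here. Our new ingredients are the matrix inequalities of Lemmas B.3 and B.5.

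## 2 Preliminaries

### 2.1 Free Groups and Random Matrices

Let $\mathbb F_n$ be the free group on $a_1,\dots,a_n$, where $n\ge2$, and let
$$\Lambda_n^\ell=\{a_{i_1}\cdots a_{i_\ell}: i_1,\dots,i_\ell\in[n]\}$$
be the set of positive words of length $\ell\ge1$. The representation $\lambda:\mathbb F_n\to \mathrm O(d)$ sends the generators to independent Haar orthogonal matrices. We extend it linearly to $\mathbb C[\mathbb F_n]$.

For $f=\sum_w c_ww\in\mathbb C[\mathbb F_n]$, let $\mu_f$ be the spectral distribution of $f^*f$ in the regular representation, with respect to the canonical trace. Write $\|f\|$ for the operator norm, and put
$$\|f\|_q=\Big(\int t^{q/2}\,\mu_f(dt)\Big)^{1/q},\qquad \Delta(f)=\exp\Big(\frac12\int\log t\,\mu_f(dt)\Big).$$
Here $\Delta$ is the Fuglede–Kadison determinant, and $\|f\|_2^2=\sum_w|c_w|^2$. We call $f$ *homogeneous* if it is supported on some $\Lambda_n^\ell$. The symbol $\log$ denotes the natural logarithm.

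### 2.2 Spectral Transforms

Let $\mu\ne\delta_0$ be a compactly supported probability measure on $[0,\infty)$. Its $S$-transform is determined by
$$\mathscr S_\mu(-y)=\frac{s(1-y)}{y},\qquad\text{where } y=\int\frac{st}{1+st}\,\mu(dt),\quad s>0. \tag{2.1}$$
As $s$ increases, $y$ runs through $(0,1-\mu(\{0\}))$. The function $y\mapsto\mathscr S_\mu(-y)$ is nondecreasing, and its limit at $0$ is the reciprocal of the mean of $\mu$. Moreover $\mathscr S_{\mu\boxtimes\nu}=\mathscr S_\mu\mathscr S_\nu$ (Bercovici and Voiculescu, 1993). We abbreviate $\mathscr S_f=\mathscr S_{\mu_f}$.

The uniform design corresponds to $T_{n,\ell}=n^{-\ell/2}(a_1+\dots+a_n)^\ell$. By Haagerup and Larsen (2000), as used by Hayase et al. (2025),
$$\mathscr S_{T_{n,\ell}}(-y)=\theta_n(y)^\ell,\qquad \theta_n(y):=\frac{1-y/n}{1-y}. \tag{2.2}$$

### 2.3 Challenges in Bounding the Effective Dimension

A lower bound on $\int t/(t+\gamma)\,\mu_f(dt)$ has to rule out too much mass near zero. Bounds on the variance or the norm cannot do this sharply. For example, the measure on $\{0,1+\kappa\}$ with mean $1$ has variance $\kappa$ and gives the value $1/(1+\kappa+\gamma)$. Binary FRP has variance $\ell/2$, but its value is of order $(\log\ell)/\ell$. The question is therefore **which property of homogeneous polynomials keeps their spectrum away from zero**.

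## 3 Weighted Free Random Projection

Let $X\in\mathbb R^{d\times p}$ be deterministic data with $\sup_d\|X\|<\infty$. Assume that the empirical spectral distribution of $XX^\top$ converges to $\nu\ne\delta_0$ as $d\to\infty$.

**Definition 3.1.** For $f\in\mathbb C[\mathbb F_n]$ with $\|f\|_2=1$ and for $\gamma>0$, define
$$K_f=X^\top\lambda(f)^*\lambda(f)X,\qquad \tau(f)=\lim_{d\to\infty}\frac1d\,\mathbb E\operatorname{Tr}\big[K_f(K_f+\gamma I)^{-1}\big].$$
We call $\tau(f)$ the *normalized effective dimension* and write $\tau_{n,\ell}=\tau(T_{n,\ell})$.

A word distribution $\rho$ corresponds to the weights $c=\rho/\|\rho\|_2$. This normalization keeps the limiting mean eigenvalue fixed. For uniform $\rho$, the matrix $K_f$ is the averaged kernel of Hayase et al. (2025). They divide by $p$, which agrees with our convention when $p=d$.

Haar orthogonal matrices are asymptotically free from each other and from $XX^\top$ (Collins and Śniady, 2006). So the limit exists, and
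$$\tau(f)=\int\frac{t}{t+\gamma}\,(\mu_f\boxtimes\nu)(dt).$$
By (2.1), $y=\tau(f)$ satisfies
$$A_\nu(y)\,\mathscr S_f(-y)=\frac1\gamma,\qquad A_\nu(y):=\frac{y}{1-y}\,\mathscr S_\nu(-y). \tag{3.1}$$
The function $A_\nu$ is strictly increasing. Hence an upper bound on $\mathscr S_f$ gives a lower bound on $\tau(f)$ for all $\gamma$ and $\nu$ simultaneously.

## 4 Kernel Analysis

The proofs of this section are deferred to Appendix B.

### 4.1 Fixed Alphabet and Word Length

**Theorem 4.1.** *Let $f$ be supported on $\Lambda_n^\ell$, with $\|f\|_2=1$. Then $\mu_f(\{0\})=0$ and*
$$\mathscr S_f(-y)\le\Big(\frac{1-y/n}{1-y}\Big)^{\ell}\qquad(0<y<1). \tag{4.1}$$
*Consequently $\tau(f)\ge\tau_{n,\ell}$ for all $\gamma$ and $\nu$. Equality at one value of $y$, or for one pair $(\gamma,\nu)$, holds if and only if*
$$f=n^{-\ell/2}\prod_{k=1}^{\ell}\Big(\sum_{i=1}^n\omega_{k,i}\,a_i\Big)\quad\text{with all }|\omega_{k,i}|=1. \tag{4.2}$$

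In particular, the uniform distribution is the only optimal word distribution. Integrating (4.1) gives Khintchine-type inequalities with their best constants.

**Corollary 4.2.** *Under the same assumptions,*
$$\|f\|_q\ge\|T_{n,\ell}\|_q\quad(0<q<2),\qquad \|f\|_q\le\|T_{n,\ell}\|_q\quad(2<q\le4),$$
$$\Delta(f)\ge\Delta(T_{n,\ell})=(1-1/n)^{(n-1)\ell/2}.$$

### 4.2 Fixed Number of Words

Theorem 4.1 gives little information about a few long words. The next result depends on neither $n$ nor $\ell$. For $\|f\|_2=1$, define the spectral variance and the entropy of the weights by
$$\kappa(f)=\|f\|_4^4-1,\qquad H(f)=-\sum_w|c_w|^2\log_2|c_w|^2.$$
If $f$ uses at most $N$ words, then $H(f)\le\log_2N$.

**Theorem 4.3.** *Let $f$ be homogeneous, with $\|f\|_2=1$.*

1. *We have $\kappa(f)\le H(f)/2$ and*
$$\log\mathscr S_f(-y)\le\frac{\kappa(f)}2\Big(\frac1{(1-y)^2}-1\Big)\qquad(0<y<1). \tag{4.3}$$
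2. *If $H(f)\le L$ for a positive integer $L$, then for all $\gamma$ and $\nu$,*
$$\frac1{\tau(f)}\le\frac1{\tau_{2,L}}+1. \tag{4.4}$$
3. *Fix $\gamma$ and $\nu$. As $N\to\infty$, the infimum of $\tau(f)$ over all such $f$ with at most $N$ words is*
$$(2+o(1))\,\frac{\log\log N}{\log_2N}.$$
*Binary FRP of length $\lfloor\log_2N\rfloor$ attains this asymptotic value.*

Neither constant in part 1 can be improved. Both sides of (4.3) equal $\kappa(f)y+O(y^2)$ as $y\to0$, and binary FRP has $\kappa=H/2$. Inequality (4.3) answers the question of Section 2.3: for a homogeneous polynomial, the fourth moment alone limits the mass near zero.

### 4.3 The Upper Edge of the Spectrum

The argument for Theorem 4.1 also works with the sign of $y$ reversed. It then gives the exact constant in the inequality of Kemp and Speicher for each number of generators.

**Theorem 4.4.** *Every $f$ supported on $\Lambda_n^\ell$ satisfies*
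$$\|f\|^2\le\Big(1-\frac1n\Big)\frac{(\ell+1)^{\ell+1}}{\ell^{\ell}}\,\|f\|_2^2,$$
*with equality for $f=T_{n,\ell}$.*

## 5 Impact of Unequal Word Lengths

Consider
$$f=N^{-1/2}\sum_{j=1}^Na_1a_2^{\,j}a_1 .$$
These words are positive, and none is a prefix or a suffix of another. Their lengths, however, differ.

The measure $\mu_f$ is the law of the Fejér kernel $N^{-1}|\sum_{j=1}^Ne^{ij\alpha}|^2$ for uniform $\alpha\in[-\pi,\pi]$. This kernel is at most $\pi^2/(N\alpha^2)$. Let $m$ be the mean of $\nu$. Since $\mathscr S_\nu\ge1/m$, equations (2.1) and (3.1) give
$$\tau(f)\le\int\frac{mt}{mt+\gamma}\,\mu_f(dt)\le\frac1{2\pi}\int_{\mathbb R}\frac{d\alpha}{1+\gamma N\alpha^2/(\pi^2m)}=\frac\pi2\sqrt{\frac m{\gamma N}}.$$
So the decay can be polynomial in $N$ when lengths vary, whereas Theorem 4.3 allows only logarithmic decay when they agree.

## 6 Discussion

Reweighting cannot lower the limiting effective dimension of FRP. With the same number of words, longer words and larger alphabets improve on binary FRP by at most an additive $1$ in its reciprocal. A substantial gain requires leaving the class of equal-length positive words, as in Section 5. These conclusions concern the averaged kernel as $d\to\infty$ and make no claim about the performance of a trained agent.

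Two questions remain. We do not know whether the $+1$ in (4.4) can be removed, which would make binary FRP the exact minimizer among all homogeneous designs with $2^L$ words. We also do not know whether $T_{n,\ell}$ maximizes $\|f\|_q$ for every $4<q<\infty$.

# Supplementary Materials

## A Notations

Throughout, $f=\sum_{w\in\Lambda_n^\ell}c_ww$ with $\|c\|_2=1$. The right regular representation realizes $f$ on $\ell_2(\mathbb F_n)$ as
$$(F\eta)(v)=\sum_wc_w\,\eta(vw).$$
This operator commutes with left translations, and $\mu_f$ is the spectral measure of $F^*F$ at any basis vector.

| Symbol | Definition |
|---|---|
| $h$ | The height: the homomorphism $\mathbb F_n\to\mathbb Z$ with $h(a_i)=1$ |
| $V_k$ | $\Lambda_n^k$, with $V_0=\{e\}$ |
| $B_i^+$, $B_i^-$ | Reduced words beginning with $a_i$, respectively $a_i^{-1}$ |
| $\bar c$ | The column vector of conjugate weights |
| $\preceq$ | The positive semidefinite order |
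| $\varphi(t)$ | $t\log t$ |

The Cayley tree has directed edges $v\to va_i$. Sorting words by their first letter identifies $\mathbb C^{V_k}$ with $\bigoplus_{i=1}^n\mathbb C^{V_{k-1}}$. All block decompositions refer to this identification.

## B Proofs of Theorems

### B.1 Cavity Systems

**Definition B.1.** A *cavity system* with parameter $s\ne0$ consists of positive definite matrices $\Sigma_k$ on $\mathbb C^{V_k}$ for $0\le k\le\ell$, and Hermitian matrices $J_{k,i},Q_{k-1,i}$ on $\mathbb C^{V_{k-1}}$ for $1\le k\le\ell$ and $i\in[n]$. Put
$$J_0=1,\qquad J_k=\bigoplus_iJ_{k,i}\ \ (k\ge1),\qquad Q_k=\sum_iQ_{k,i}\ \ (k<\ell),\qquad Q_\ell=s\,\bar c\,\bar c^{\,*}.$$
We require:

- (C1) every diagonal block of $\Sigma_k$ equals $\Sigma_{k-1}$;
- (C2) $\Sigma_k^{-1}=J_k+Q_k$ for $0\le k\le\ell$;
- (C3) $\Sigma_{k-1}^{-1}=J_{k,i}+Q_{k-1,i}$;
- (C4) $J_{k,i}\succ0$ and $sQ_{k-1,i}\succeq0$.

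The *flux* of the system is $y=1-\Sigma_0<1$. We write $D_k=\bigoplus_{i=1}^n\Sigma_{k-1}$ for the block diagonal part of $\Sigma_k$.

The flux is conserved from level to level. Put $y_{k,i}=\operatorname{Tr}(\Sigma_{k-1}Q_{k-1,i})$. For $k\ge1$, conditions (C1)–(C3) give
$$\operatorname{Tr}(\Sigma_kQ_k)=n^k-\sum_i\operatorname{Tr}(\Sigma_{k-1}J_{k,i})=\sum_iy_{k,i}=\operatorname{Tr}(\Sigma_{k-1}Q_{k-1}). \tag{B.1}$$
Since $\Sigma_0Q_0=1-\Sigma_0$, we obtain
$$\sum_iy_{k,i}=y=s\,\bar c^{\,*}\Sigma_\ell\,\bar c\qquad(1\le k\le\ell). \tag{B.2}$$
Thus $y$ has the sign of $s$, and $sy_{k,i}\ge0$ by (C4).

**Lemma B.2.** *Let $s>0$, and let $\Sigma_k$ be the compression of $R=(1+sF^*F)^{-1}$ to $V_k$. These matrices belong to a cavity system with parameter $s$ and flux $y=\int st/(1+st)\,\mu_f(dt)$.*

*Proof.* Translation invariance gives (C1), and the formula for the flux is immediate.

For a finite set $V$, the Schur complement formula says that $\xi^*(R|_V)^{-1}\xi$ is the minimum of
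$$\sum_u|\eta(u)|^2+s\sum_v|(F\eta)(v)|^2$$
over $\eta\in\ell_2(\mathbb F_n)$ with $\eta|_V=\xi$. The operator $F^*F$ preserves heights. So if $V$ lies at height $k$, we may restrict to $\eta$ supported at height $k$. The sum then consists of *site terms*, located at vertices $u$ of height $k$, and *row terms*, located at vertices $v$ of height $k-\ell$. The row term at $v$ involves only the endpoints of directed paths of length $\ell$ from $v$.

Take $V=V_k$. A directed path that starts in $B_i^+$ stays there. A directed path that starts in $B_i^-$ either stays there or passes through $e$, and in the second case it meets height $k$ in $V_k$. Therefore, once $\eta|_{V_k}$ is fixed, the minimization splits over the $2n$ branches at $e$. Each minimum is a nonnegative Hermitian form in the prescribed values.

- For $k\ge1$, the terms in $B_i^+$ give a form $J_{k,i}$ in the values on $a_iV_{k-1}$. The site terms show that $J_{k,i}\succeq I$. For $k=0$ these branches contribute zero, and the site term at $e$ gives $J_0=1$.
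- For $k<\ell$, the terms in $B_i^-$ give a form $Q_{k,i}\succeq0$ in the values on $V_k$. For $k=\ell$ these branches contribute zero, and the row term at $e$ gives $Q_\ell$.

This proves (C2) and (C4).

Now take $V=a_iV_{k-1}$, and split the tree into $B_i^+$ and its complement $a_iB_i^-$. The two groups of terms share only the prescribed values. The first group gives $J_{k,i}$. After translation by $a_i^{-1}$, the second gives $Q_{k-1,i}$. Since $R|_V=\Sigma_{k-1}$, this proves (C3). ∎

Conservation limits the correlation between different blocks of $\Sigma_k$, however large the blocks are.

**Lemma B.3.** *In a cavity system, the following hold for $1\le k\le\ell$.*

1. *If $s>0$, then $\Sigma_k\succeq\theta_n(y)^{-1}D_k$. If $s<0$, then $\Sigma_k\preceq\theta_n(y)^{-1}D_k$.*
2. *If $s>0$ and $\xi=(\xi_i)\ne0$ attains equality in part 1, then the numbers $\xi_i^*\Sigma_{k-1}\xi_i$ are all equal.*
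3. *If $s>0$ and $W=\bigoplus_i(1-y_{k,i})\Sigma_{k-1}^{-1}$, then $J_k\succeq W$ and $\Sigma_k\succeq(1-y)W^{-1}$.*

*Proof.* Write $\varepsilon=\operatorname{sign}s$ and $y_i=y_{k,i}$, and put
$$Y=\varepsilon\big(I-J_k^{1/2}\Sigma_kJ_k^{1/2}\big).$$
By (C2) and (C4), $Y\succeq0$. By (C1) and (C3), its $i$-th diagonal block has trace $|y_i|$. Hence $Y_{ii}\preceq|y_i|I$.

Given $\xi$, set
$$\zeta=J_k^{-1/2}\xi,\qquad t_i=(\zeta_i^*Y_{ii}\zeta_i)^{1/2},\qquad b_i=\xi_i^*\Sigma_{k-1}\xi_i=\|\zeta_i\|^2-\varepsilon t_i^2.$$
Then $t_i^2\le|y_i|\,\|\zeta_i\|^2=|y_i|b_i+y_it_i^2$. So $t_i\le r_i\sqrt{b_i}$, where $r_i^2=|y_i|/(1-y_i)$. Positivity of $Y$ gives $|\zeta_i^*Y_{ij}\zeta_j|\le t_it_j$, and therefore
$$\varepsilon\,\xi^*(D_k-\Sigma_k)\xi=\sum_{i\ne j}\zeta_i^*Y_{ij}\zeta_j\le\Big(\sum_ir_i\sqrt{b_i}\Big)^2-\sum_ir_i^2b_i. \tag{B.3}$$

Put $\beta=(n-1)|y|/(n-y)$, so that $1-\varepsilon\beta=\theta_n(y)^{-1}>0$. Then
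$$\sum_i\frac{r_i^2}{\beta+r_i^2}=\sum_i\frac{|y_i|}{\beta+(1-\varepsilon\beta)|y_i|}\le1. \tag{B.4}$$
Indeed, each summand is the same strictly concave function of $|y_i|$. The $|y_i|$ add up to $|y|$ by (B.2), and the sum in (B.4) equals $1$ when all $y_i=y/n$.

By Cauchy–Schwarz and (B.4),
$$\Big(\sum_ir_i\sqrt{b_i}\Big)^2\le\Big(\sum_i\frac{r_i^2}{\beta+r_i^2}\Big)\sum_i(\beta+r_i^2)b_i\le\sum_i(\beta+r_i^2)b_i.$$
So (B.3) is at most $\beta\,\xi^*D_k\xi$, which is part 1.

Equality forces equality in (B.4), so all $r_i$ are equal and nonzero. Equality in Cauchy–Schwarz then forces all $b_i$ to be equal. This is part 2.

For part 3, the bound $Y_{ii}\preceq y_iI$ is equivalent to $J_{k,i}\succeq(1-y_i)\Sigma_{k-1}^{-1}$. Cauchy–Schwarz also gives $(\sum_ir_i\sqrt{b_i})^2\le y\sum_ib_i/(1-y_i)$. Since $1+r_i^2=1/(1-y_i)$, inequality (B.3) becomes
$$\xi^*\Sigma_k\xi\ge(1-y)\sum_i\frac{b_i}{1-y_i}.\qquad ∎$$

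### B.2 Fixed Alphabet and Word Length

*Proof of Theorem 4.1.* Apply Lemma B.3 to the system of Lemma B.2. Induction on $k$ gives $\Sigma_k\succeq\sigma_kI$, where $\sigma_k=(1-y)\theta_n(y)^{-k}$. By (B.2),
$$y=s\,\bar c^{\,*}\Sigma_\ell\,\bar c\ge s(1-y)\,\theta_n(y)^{-\ell}.$$
This forces $y\to1$ as $s\to\infty$, so $\mu_f(\{0\})=0$. By (2.1), the same inequality is (4.1).

Now let $y=\tau(f)$ and $y_*=\tau_{n,\ell}$. If $y<y_*$, then (3.1) gives the contradiction
$$\frac1\gamma\le A_\nu(y)\theta_n(y)^\ell<A_\nu(y_*)\theta_n(y_*)^\ell=\frac1\gamma.$$
If $y=y_*$, then (3.1) shows that (4.1) is an equality at $y$.

Suppose that (4.1) is an equality at some $y$. Then $\bar c\in\mathcal N_\ell$, where $\mathcal N_k=\ker(\Sigma_k-\sigma_kI)$. We claim that each $\mathcal N_k$ is zero or is spanned by a tensor product of $k$ vectors with unimodular entries. This is trivial for $k=0$.

Let $0\ne\xi\in\mathcal N_k$. Both steps of $\Sigma_k\succeq\theta_n(y)^{-1}D_k\succeq\sigma_kI$ are equalities at $\xi$. The second shows that all blocks of $\xi$ lie in $\mathcal N_{k-1}$. Hence $\xi=\alpha\otimes\xi'$, where $\xi'$ spans $\mathcal N_{k-1}$. By Lemma B.3(2), the entries of $\alpha$ have equal modulus. If $\mathcal N_k$ had dimension at least two, it would contain a nonzero vector with $\alpha_1=0$, which is impossible. The claim follows, and it gives (4.2).

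Conversely, let $f$ have the form (4.2), and set $\omega_{k,i}=1$ for $k\notin[\ell]$. Because the Cayley graph is a tree, there is a unimodular function $\phi$ with $\phi(va_i)=\phi(v)\,\omega_{h(v)+1,i}$ on every edge. For $h(v)=0$,
$$(F\eta)(v)=\overline{\phi(v)}\;n^{-\ell/2}\sum_{w\in\Lambda_n^\ell}\phi(vw)\eta(vw).$$
So, on height $\ell$, a diagonal unitary conjugates $F^*F$ to the corresponding operator for $T_{n,\ell}$. Thus $\mu_f=\mu_{T_{n,\ell}}$. ∎

*Proof of Corollary 4.2.* Theorem 4.1 with $\nu=\delta_1$ says that $T_{n,\ell}$ minimizes $\int st/(1+st)\,\mu_f(dt)$ for every $s>0$. With positive constants $C_r$,
$$t^r=C_r\int_0^\infty\frac{st}{1+st}\,\frac{ds}{s^{r+1}}\quad(0<r<1),\qquad t^r=C_r\int_0^\infty\Big(st-\frac{st}{1+st}\Big)\frac{ds}{s^{r+1}}\quad(1<r<2).$$
Since $\mu_f$ has mean $1$, these formulas give the norm inequalities for $q<4$. The case $q=4$ follows by continuity.

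For a probability measure $\mu$ on $(0,\infty)$, Haagerup and Möller (2012, Proposition 1) prove that
$$\int\log t\,\mu(dt)=-\int_0^1\log\mathscr S_\mu(-y)\,dy$$
whenever the right side converges absolutely. This applies because $1\le\mathscr S_f(-y)\le\theta_n(y)^\ell$. Finally, $\int_0^1\log\theta_n(y)\,dy=-(n-1)\log(1-1/n)$. ∎

### B.3 Fixed Number of Words

We use the system of Lemma B.2. The map $s\mapsto y$ is a smooth increasing bijection from $(0,\infty)$ to $(0,1)$ with positive derivative. Define
$$G(y)=\log\mathscr S_f(-y),\qquad\Phi(y)=\int_0^yG(t)\,dt,\qquad\mathcal I_k=\log\det D_k-\log\det\Sigma_k.$$
We will express $\sum_k\mathcal I_k$ through $\Phi$, and then bound it through $G=\Phi'$. The result is a differential inequality in which $n$ and $\ell$ no longer appear.

**Lemma B.4.** *We have $\sum_{k=1}^\ell\mathcal I_k=yG(y)-\Phi(y)$.*

*Proof.* The matrices $\Sigma_k$ are smooth in $s$. So are $J_{k,i}$ and $Q_{k-1,i}$, by (C2), (C3) and downward induction on $k$. Differentiating and using (C1)–(C3),
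$$\begin{aligned}d\mathcal I_k&=\operatorname{Tr}\big[\Sigma_k(dJ_k+dQ_k)\big]-\sum_i\operatorname{Tr}\big[\Sigma_{k-1}(dJ_{k,i}+dQ_{k-1,i})\big]\\&=\operatorname{Tr}(\Sigma_k\,dQ_k)-\operatorname{Tr}(\Sigma_{k-1}\,dQ_{k-1}).\end{aligned}$$
We have $dQ_\ell=Q_\ell\,ds/s$ and $Q_0=y/(1-y)$. So the sum over $k$ is
$$y\,\frac{ds}s-\frac{dy}{1-y}.$$
By (2.1), this equals $y\,dG=d(yG-\Phi)$. Both sides of the asserted identity vanish as $s\to0$. ∎

**Lemma B.5.** *We have $yG(y)\ge(2-y)\sum_{k=1}^\ell\mathcal I_k$.*

*Proof.* Put $E_k=-\operatorname{Tr}[Q_k\varphi(\Sigma_k)]$. Then $E_0=-y\log(1-y)$. By Jensen's inequality and (B.2),
$$E_\ell\le-s\,\varphi(\bar c^{\,*}\Sigma_\ell\,\bar c)=y\log(s/y).$$
Hence $E_\ell-E_0\le yG(y)$. It suffices to prove that $E_k-E_{k-1}\ge(2-y)\mathcal I_k$.

Fix $k$ and drop it from $\Sigma_k$, $D_k$ and $J_k$. Conditions (C2) and (C3) give
$$E_k=-\log\det\Sigma+\operatorname{Tr}[J\varphi(\Sigma)],\qquad E_{k-1}=-\log\det D+\operatorname{Tr}[J\varphi(D)].$$
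So we must show that
$$\operatorname{Tr}\big[J(\varphi(\Sigma)-\varphi(D))\big]\ge(1-y)\,\mathcal I_k. \tag{B.5}$$

The function $\varphi$ is operator convex (Bhatia, 1997), and taking the block diagonal part is an average of unitary conjugations. Hence the block diagonal part of $\varphi(\Sigma)-\varphi(D)$ is positive semidefinite. Let $W$ be as in Lemma B.3(3). Since $J-W$ is block diagonal and positive semidefinite,
$$\operatorname{Tr}\big[J(\varphi(\Sigma)-\varphi(D))\big]\ge\operatorname{Tr}\big[W(\varphi(\Sigma)-\varphi(D))\big]. \tag{B.6}$$

Set
$$M=W^{1/2}\Sigma W^{1/2},\qquad M_0=W^{1/2}DW^{1/2}=\bigoplus_i(1-y_{k,i})I.$$
The Araki–Lieb–Thirring inequality (Araki, 1990) states that $\operatorname{Tr}M^r\le\operatorname{Tr}(W^r\Sigma^r)$ for $r\ge1$. Equality holds at $r=1$. Comparing right derivatives there gives
$$\operatorname{Tr}\varphi(M)\le\operatorname{Tr}[W\varphi(\Sigma)]+\operatorname{Tr}[\varphi(W)\Sigma].$$
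With $M_0$ and $D$ in place of $M$ and $\Sigma$, this is an equality, because $W$ commutes with $D$. Also $\operatorname{Tr}[\varphi(W)\Sigma]=\operatorname{Tr}[\varphi(W)D]$, because $W$ is block diagonal. Subtracting,
$$\operatorname{Tr}\big[W(\varphi(\Sigma)-\varphi(D))\big]\ge\operatorname{Tr}\varphi(M)-\operatorname{Tr}\varphi(M_0). \tag{B.7}$$

By Lemma B.3(3), $M\succeq(1-y)I$. The function $\varphi(t)+(1-y)\log t$ is convex on $[1-y,\infty)$, and $M_0$ is the diagonal of $M$. Jensen's inequality, applied to each diagonal entry, gives
$$\operatorname{Tr}\varphi(M)-\operatorname{Tr}\varphi(M_0)\ge(1-y)(\log\det M_0-\log\det M)=(1-y)\,\mathcal I_k.$$
Together with (B.6) and (B.7), this proves (B.5). ∎

**Lemma B.6.** *We have $\kappa(f)\le H(f)/2$.*

*Proof.* The number $\kappa(f)$ is the sum of the squared moduli of the coefficients of $f^*f$ away from $e$. These coefficients sit on the distinct reduced words $x^{-1}a_i^{-1}a_jx'$, where $i\ne j$, $x,x'\in V_m$ and $0\le m<\ell$. The coefficient of such a word is
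$$\sum_{z\in V_{\ell-1-m}}\overline{c_{za_ix}}\;c_{za_jx'}.$$

Let $\mathsf P(z)$ be the probability of the prefix $z$ under the distribution $|c_w|^2$. At each length these probabilities sum to $1$. By Cauchy–Schwarz, the squared modulus of the coefficient is at most $\sum_z|c_{za_ix}|^2|c_{za_jx'}|^2/\mathsf P(z)$, where prefixes of probability zero are omitted. Summing over $m,x,x',i,j$ gives
$$\kappa(f)\le\sum_{|z|<\ell}\mathsf P(z)\Big(1-\sum_i\mathsf P(a_i\mid z)^2\Big).$$

Every probability vector $(q_i)$ satisfies
$$1-\sum_iq_i^2\le-\frac12\sum_iq_i\log_2q_i$$
(see Harremoës and Topsøe, 2001). To check this, build the vector from a point mass by successive splits. Splitting a mass $q$ in proportions $t$ and $1-t$ raises the left side by $2q^2t(1-t)$. It raises the right side by at least $2qt(1-t)$, since the binary entropy in bits is at least $4t(1-t)$.

Apply this inequality at each prefix. The chain rule for entropy finishes the proof. ∎

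*Proof of Theorem 4.3.* Lemmas B.4 and B.5 give $y\Phi'\ge(2-y)(y\Phi'-\Phi)$, that is,
$$\Phi'(y)\le\frac{2-y}{y(1-y)}\,\Phi(y). \tag{B.8}$$
Hence $(1-y)\Phi(y)/y^2$ is nonincreasing. Expanding (2.1) at $s=0$ gives $G(y)=\kappa(f)y+O(y^2)$, so this ratio tends to $\kappa(f)/2$ as $y\to0$. Therefore
$$\Phi(y)\le\frac{\kappa(f)}2\,\frac{y^2}{1-y}.$$
Substituting this into (B.8) proves (4.3). Together with Lemma B.6, it proves part 1.

For part 2, put $y=\tau(f)$, $t=y/(1-y)$ and $y_*=\tau_{2,L}$. Suppose that $t<y_*$. Part 1 gives
$$G(y)\le\frac L4\big((1+t)^2-1\big)=L\Big(\frac t2+\frac{t^2}4\Big)\le L\log\theta_2(t),$$
because $\log\theta_2(t)=\sum_{j\ge1}(1-2^{-j})t^j/j$. Since $y<t<y_*$, equation (3.1) yields the contradiction
$$\frac1\gamma\le A_\nu(y)\,\theta_2(t)^L<A_\nu(y_*)\,\theta_2(y_*)^L=\frac1\gamma.$$
Thus $y/(1-y)\ge y_*$, which is (4.4).

For part 3, let $L\to\infty$ in $A_\nu(y_*)\theta_2(y_*)^L=1/\gamma$. This forces $y_*\to0$. Near zero, $A_\nu(y)$ is asymptotic to a positive multiple of $y$, and $\log\theta_2(y)\sim y/2$. Hence $Ly_*/2\sim\log(1/y_*)$. Taking logarithms shows that $\log(1/y_*)\sim\log L$, so
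$$\tau_{2,L}\sim\frac{2\log L}{L}.$$
The lower bound follows from (4.4) with $L=\lceil\log_2N\rceil$. The upper bound follows from $f=T_{2,\lfloor\log_2N\rfloor}$. ∎

### B.4 The Upper Edge of the Spectrum

The resolvent need not produce every negative flux, so we construct the required systems by maximization.

**Lemma B.7.** *For every $x>0$ there is a cavity system with flux $-x$.*

*Proof.* Consider all positive definite tuples $(\Sigma_k)$ that satisfy (C1) and $\Sigma_0=1+x$. They form a nonempty, bounded, relatively open subset of an affine space. On this set, maximize
$$x\log(\bar c^{\,*}\Sigma_\ell\,\bar c)-\sum_{k=1}^\ell\big(n\log\det\Sigma_{k-1}-\log\det\Sigma_k\big).$$
The first term is bounded above, and each summand is nonnegative by Fischer's inequality. On a superlevel set the summands are therefore bounded. By induction on $k$, every $\det\Sigma_k$ is then bounded away from zero. So superlevel sets are compact and the maximum is attained.

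Let the Hermitian matrix $J_{k,i}$ be a Lagrange multiplier for the linear constraint $(\Sigma_k)_{ii}=\Sigma_{k-1}$. Put $s=-x/(\bar c^{\,*}\Sigma_\ell\,\bar c)$. Stationarity in $\Sigma_1,\dots,\Sigma_\ell$ reads
$$\Sigma_\ell^{-1}=J_\ell+s\,\bar c\,\bar c^{\,*},\qquad\Sigma_k^{-1}=J_k+\sum_i\big(\Sigma_k^{-1}-J_{k+1,i}\big)\quad(1\le k<\ell).$$
Define $Q_{k-1,i}$ by (C3). Then (C2) holds for $k\ge1$. The computation (B.1) gives $\Sigma_0Q_0=-x$. Since $\Sigma_0=1+x$, condition (C2) holds for $k=0$ as well.

We verify (C4) by downward induction, starting from $Q_\ell\preceq0$. If $Q_k\preceq0$, then $J_k\succeq\Sigma_k^{-1}\succ0$, so $\Sigma_k\succeq J_k^{-1}$. Taking diagonal blocks gives $\Sigma_{k-1}\succeq J_{k,i}^{-1}$. This means that $Q_{k-1,i}\preceq0$. ∎

**Lemma B.8.** *If a cavity system has parameter $s<0$, then $|s|\le\|f\|^{-2}$.*

*Proof.* Let $\eta$ be finitely supported at height $\ell$. Consider the part of the Cayley tree with heights in $[0,\ell]$. For a vertex $v$ in it, put
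$$k=\ell-h(v),\qquad\eta_v=(\eta(vz))_{z\in V_k},\qquad\mathcal E_v=\eta_v^*\Sigma_k^{-1}\eta_v\ge0.$$
Give the edge $v\to va_i$ the value $\mathcal E_{va_i}$. Only finitely many of these numbers are nonzero.

By (C1) and the Schur complement formula, $\mathcal E_v\ge\mathcal E_{va_i}$. So the value of an edge is at most the value of either endpoint. Assign to each edge its endpoint farther from $e$. This assignment is injective, so the sum of the vertex values is at least the sum of the edge values.

Expand the vertex values by (C2) and the edge values by (C3). In the difference of the two sums, all terms containing $J_{k,i}$ or $Q_{k-1,i}$ cancel. The remaining terms come from $J_0$ and $Q_\ell$, and they give
$$\|\eta\|^2+s\|F\eta\|^2\ge0.$$
Left translations identify all heights, and $F^*F$ preserves them. Hence $|s|\,\|F\|^2\le1$. ∎

*Proof of Theorem 4.4.* We may assume $\|f\|_2=1$. Take a system with flux $-x$. Lemma B.3(1) and (B.2) give
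$$x=|s|\,\bar c^{\,*}\Sigma_\ell\,\bar c\le|s|\,(1+x)\Big(\frac{1+x}{1+x/n}\Big)^\ell.$$
By Lemma B.8,
$$\|f\|^{-2}\ge g(x):=\frac{x(1+x/n)^\ell}{(1+x)^{\ell+1}}\qquad\text{for every }x>0.$$
The supremum of $g$ is attained at $x=n/(\ell(n-1)-1)$, except when $(n,\ell)=(2,1)$, where it is approached as $x\to\infty$. In all cases
$$\sup_{x>0}g(x)=\frac n{n-1}\,\frac{\ell^\ell}{(\ell+1)^{\ell+1}}.$$
This proves the inequality.

For $f=T_{n,\ell}$, put $\psi(z)=\int zt/(1-zt)\,\mu_f(dt)$. Equations (2.1) and (2.2) say that $g(\psi(z))=z$ for $z<0$. Both sides are real analytic on $(-\infty,\|f\|^{-2})$, so the identity holds on that whole interval. Since $\psi(z)>0$ for $0<z<\|f\|^{-2}$, it follows that $\|f\|^{-2}\le\sup_{x>0}g(x)$. Hence equality holds. ∎
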